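\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PB}[1]{\textup{PB-\textsc{Max}}-$#1$-$u$}

\title{Two Voters per Pair: a Short Hardness Proof for\\
Participatory Budgeting with Project Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the hardness results of Durand and Pascual
for participatory budgeting with interacting projects. Maximizing the sum of the
utilities is strongly NP-hard, even with unit costs, for their M\"obius utility
function. The same holds for every utility function that, on the instances we
call balanced, values single projects equally and gives jointly approved pairs a
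common positive bonus. This is the assumption used in the original proof; the
condition printed in the original statement is insufficient unless $P=NP$.
Our reduction starts from unrestricted \textsc{Clique}, leaves the graph
unchanged, and is verified by one identity. For the product and the minimum, a
direct reduction from \textsc{Vertex Cover} gives strong NP-hardness and
inapproximability whenever the utility vanishes exactly on the empty set.
\end{abstract}

\noindent\textbf{Keywords:} Computational social choice, Participatory
Budgeting, NP-hardness

\section{Introduction}

In participatory budgeting, a community chooses by vote which projects to fund
from a limited budget. Under knapsack voting \citep{goel}, each ballot must
itself fit in the budget. If all projects have the same cost and each funded
project brings one unit to each of its supporters, then funding the most popular
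projects maximizes the total utility. \citet{dp} study utilities that also
reflect how often projects appear together on the ballots. They show that the
unit cost problem then becomes strongly NP-hard (their Proposition~7), and that
maximizing the product or the minimum of the utilities is strongly NP-hard as
well (their Proposition~8). We give short proofs of these results, starting from
two unrestricted problems of \citet{karp}.

\subsection{Related work}

Other models of project interactions are studied by \citet{jain} and
\citet{goyal}; both rely on a partition of the projects into groups. Without
interactions, the hardness of maximizing the minimal utility is due to
\citet{sreedurga}.

\smallskip\noindent\textbf{Graphs as elections.}
It is standard to turn vertices into candidates and edges into voters, and to
give the vertices equal approval scores so that only the edges inside a
committee matter. We use this idea too. \citet{aziz} equalize the scores with
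dummy candidates and voters. \citet{skowron} start from \textsc{Vertex Cover}
in cubic graphs, and \citet{yang} from \textsc{Clique} in regular graphs.
Another reduction of \citet{skowron} uses two voters per edge, whose ballots
are complements of each other.

\smallskip\noindent\textbf{The original proofs.}
The M\"obius utility function brings a second requirement. A pair earns a bonus
only if it occurs more often than independence predicts, so the number of voters
must exceed the square of the common score. \citet{dp} meet the two requirements
in stages. A first lemma replaces the graph by many disjoint copies. Pendant
dummy vertices then equalize the degrees, further voters raise the scores of the
dummies, and a degree computation bounds the number of voters. Finally, the two
directions of the reduction are checked separately. Starting from regular graphs
would avoid the dummies, but it moves that work into a cited theorem and leaves
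the second requirement to be arranged. For the product and the minimum,
\citet{dp} use another lemma, which pads a \textsc{Set Cover} instance until the
ballots fit in the budget. We know of no later proof of their results.

\subsection{Our approach to the reduction}

Give two voters to \emph{every} pair $\{a,b\}$ of vertices. Their ballots are
$\{a\}$ and $\{b\}$ if the pair is not an edge, and $\{a,b\}$ and $\emptyset$ if
it is. Whatever the edges of an $n$-vertex graph are, each project has $n-1$
approvals and there are $n(n-1)>(n-1)^2$ voters. Both requirements therefore
hold automatically. The move from $\{a\},\{b\}$ to $\{a,b\},\emptyset$ comes
from the \emph{regrouping monotonicity} axiom of \citet{dp}. Our observation is
that this move is already a complete reduction.

\begin{example}
For the path with edges $\{a,b\}$ and $\{b,c\}$, the six ballots are
\[
\{a,b\},\ \emptyset;\qquad \{b,c\},\ \emptyset;\qquad \{a\},\ \{c\}.
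\]
With unit costs and the M\"obius utility function, the bundles $\{a,b\}$ and
$\{b,c\}$ have total utility $4+\frac19$, and the bundle $\{a,c\}$ has total
utility $4$.
\end{example}

\subsection{Overview of our results}

\begin{itemize}
\item Section~\ref{sec:axiom} states the common bonus assumption used by the
original proof for the sum, and explains why it must be made explicit.
\item Section~\ref{sec:mobius} checks this assumption for the M\"obius utility
function.
\item Section~\ref{sec:complexity} proves hardness for the sum under this
assumption. It then proves hardness and inapproximability for the product and
the minimum, for utilities that vanish exactly on the empty set. All the
instances have unit costs and at most two projects per ballot.
\end{itemize}

\section{Preliminaries}

We keep the model of \citet{dp}. A \emph{budgeting scenario} $E=(A,V,c,l)$
consists of a set $A$ of projects, a set $V$ of $v$ voters, costs
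$c:A\to\mathbb N$ and a budget $l\in\mathbb N$. We write
$c(S)=\sum_{a\in S}c(a)$, and call $S\subseteq A$ \emph{feasible} if
$c(S)\le l$. Each voter $i$ submits a feasible ballot $A_i$. A pair of projects
is \emph{jointly approved} if some ballot contains it.

\smallskip\noindent\textbf{Utility functions.}
A utility function assigns a value $u(S,E)\ge0$ to each $S\subseteq A$. We write
$u(S)$ when the scenario is clear. Voter $i$ obtains $u(A_i\cap B)$ from a
bundle $B\subseteq A$.

\smallskip\noindent\textbf{Aggregating criterion.}
For $\alpha\in\{\sum,\prod,\min\}$, problem \PB{\alpha} asks for a feasible
bundle $B$ that maximizes the sum, the product or the minimum of the numbers
$u(A_i\cap B)$, $i\in V$. It is \emph{strongly NP-hard} if it is NP-hard with
the costs and the budget written in unary. A \emph{$\delta$-approximate}
algorithm returns a feasible bundle whose value is at least $1/\delta$ times the
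optimum.

\smallskip\noindent\textbf{Source problems.}
The only external results we need are the following \citep{karp}. Given a simple
graph $G$ and an integer $K$, it is NP-complete to decide whether $G$ has $K$
pairwise adjacent vertices (\textsc{Clique}), and to decide whether some set of
at most $K$ vertices meets every edge (\textsc{Vertex Cover}). We assume that
$G$ has an edge and that $2\le K\le n$, where $n$ is the number of vertices,
since the other cases are trivial.

\section{An axiom for utility functions}
\label{sec:axiom}

Call a scenario \emph{balanced} if all costs are $1$, each ballot has at most
two projects, no pair lies in two ballots, all projects have the same number $d$
of approvals, and $v>d^2$.

\begin{definition}
\label{def:reward}
A utility function $u$ \emph{rewards joint approval} if, for each balanced
scenario, there are $s\ge0$ and $\varepsilon>0$ such that
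\[
u(\emptyset)=0,\qquad u(\{a\})=s,\qquad u(\{a,b\})=2s+\varepsilon
\]
for every project $a$ and every jointly approved pair $\{a,b\}$. The numbers $s$
and $\varepsilon$ may depend on the scenario.
\end{definition}

This is the assumption under which \citet{dp} prove their Proposition~7. Their
scenarios are balanced, and their proof gives each voter the utility $0$, $1$ or
$u_{together}$, a single number larger than $2$. This is the case $s=1$,
$\varepsilon=u_{together}-2$.

Their printed statement asks only that a jointly approved pair be worth more
than an equally popular pair that is not jointly approved. Read literally, this
does not imply hardness unless $P=NP$.

\begin{example}
Let $u(S,E)=\max_{i\in V}|S\cap A_i|$. Jointly approved pairs are worth $2$ and
all other pairs are worth at most $1$, so the printed condition holds. However,
$u(A_i\cap B)=|A_i\cap B|$ for all $i$ and $B$. With unit costs, the $l$ most
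approved projects therefore maximize the sum.
\end{example}

\section{The M\"obius utility function}
\label{sec:mobius}

Let $r(S)$ be the fraction of the ballots that contain $S$. The function of
\citet{dp} is $u_M(S)=\sum_{C\subseteq S}m(C)$, where $m(\emptyset)=0$,
$m(\{a\})=c(a)$ and, for $|S|\ge2$,
\[
m(S)=\max\Bigl\{\Bigl(r(S)-\prod_{a\in S}r(\{a\})\Bigr)c(S),\ \
\max_{a\in S}\Bigl(-\sum_{C\subsetneq S,\ a\in C}m(C)\Bigr)\Bigr\}.
\]
With unit costs, this gives $u_M(\emptyset)=0$, $u_M(\{a\})=1$ and
\begin{equation}
\label{eq:pair}
u_M(\{a,b\})=2+\max\bigl\{2\bigl(r(\{a,b\})-r(\{a\})\,r(\{b\})\bigr),\ -1\bigr\}.
\end{equation}

\begin{prop}
\label{prop:mobius}
The function $u_M$ rewards joint approval.
\end{prop}

\begin{proof}
In a balanced scenario, a project has rate $d/v$ and a jointly approved pair has
rate $1/v$. By~\eqref{eq:pair} we can take $s=1$ and
$\varepsilon=2(v-d^2)/v^2>0$.
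\end{proof}

\section{Complexity}
\label{sec:complexity}

We begin with the sum, which is the main case.

\begin{prop}
\label{prop:sum}
If $u$ rewards joint approval, and in particular if $u=u_M$, then \PB{\sum} is
strongly NP-hard, even with unit costs and at most two projects per ballot.
\end{prop}

\begin{proof}
Let $(G,K)$ be an instance of \textsc{Clique}. The projects are the $n$ vertices
of $G$, each of cost $1$, and the budget is $K$. For each unordered pair
$\{a,b\}$ of distinct vertices, create two voters with ballots
\[
\{a,b\}\text{ and }\emptyset\quad\text{if $\{a,b\}$ is an edge},
\qquad\qquad
\{a\}\text{ and }\{b\}\quad\text{otherwise}.
\]
The ballots are feasible since $K\ge2$, and the scenario can be written in unary
in polynomial time. It is balanced, with $d=n-1$ and $v=n(n-1)>d^2$. Let $s$ and
$\varepsilon$ be given by Definition~\ref{def:reward}.

Let $B$ be a feasible bundle and $e(B)$ the number of edges inside $B$. A voter
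obtains $s$ for each of her projects in $B$, and a further $\varepsilon$ if her
ballot is an edge inside $B$. Hence
\begin{equation}
\label{eq:welfare}
\sum_{i\in V}u(A_i\cap B)\;=\;s(n-1)|B|+\varepsilon\,e(B)
\;\le\;s(n-1)K+\varepsilon\binom K2 .
\end{equation}
As $|B|\le K$, $K\ge2$ and $\varepsilon>0$, equality holds exactly when $B$ is a
clique of size $K$. So $G$ has a clique of size $K$ if and only if the bundle
returned by an exact algorithm is one.
\end{proof}

\noindent\textbf{Decision version.}
The proof also reduces \textsc{Clique} to deciding whether the total utility can
reach a threshold, namely the right-hand side of~\eqref{eq:welfare}, whenever
$s$ and $\varepsilon$ can be computed in polynomial time. For $u_M$ the
threshold is $K(n-1)+\frac{K(K-1)}{n^2(n-1)}$, a quotient of polynomially
bounded integers.

\smallskip\noindent\textbf{Empty ballots.}
The model allows empty ballots, but the result does not depend on them. If $G$
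has $q$ edges, add isolated vertices until $n>q+1$, apply the construction, and
delete the $q$ empty ballots. Then $d=n-1$ and $v=n(n-1)-q>d^2$, so the scenario
is still balanced and the same proof applies.

\medskip
For the product and the minimum, the standard encoding of edges as voters is
enough. The argument is the covering argument of \citet{dp}. Starting from
\textsc{Vertex Cover} makes their padding lemma unnecessary, because each ballot
then has only two projects.

\begin{prop}
\label{prop:min}
Suppose that, in every unit cost scenario, $u(\emptyset)=0$ and $u(S)>0$
whenever $|S|\in\{1,2\}$. Then \PB{\prod} and \PB{\min} are strongly NP-hard,
even with unit costs and two projects per ballot. Unless $P=NP$, neither has a
polynomial time $\delta$-approximate algorithm, for any $\delta\ge1$.
\end{prop}

The hypothesis holds for every function that vanishes exactly on the empty set,
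which is the class in Proposition~8 of \citet{dp}. It holds for $u_M$
by~\eqref{eq:pair}.

\begin{proof}
Let $(G,K)$ be an instance of \textsc{Vertex Cover}. The projects are the
vertices, each of cost $1$, the ballots are the edges, and the budget is $K$.
The ballots are feasible since $K\ge2$, and the scenario can be written in unary
in polynomial time. For either criterion, a bundle has positive value exactly
when it meets every ballot, that is, when it is a vertex cover. An exact or
$\delta$-approximate algorithm returns a feasible bundle of positive value
whenever there is one. So $G$ has a vertex cover of size at most $K$ if and only
if the returned bundle is one.
\end{proof}

\section{Conclusion and future works}

Assigning two voters to every pair of vertices makes the approval scores and the
number of voters independent of the edges. For $u_M$, and for every function
that rewards joint approval, the hardness of the sum then follows from
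identity~\eqref{eq:welfare}, with no copies of the graph, no dummy projects and
no restricted version of \textsc{Clique}.

Like the original proof, ours uses a bonus that is the same for all jointly
approved pairs of the constructed scenario. It would be interesting to know
which utility functions remain hard when this bonus varies from pair to pair.

\end{document}
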